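# The Double-Head Discriminator Bound via a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual domain adaptation has to estimate an adversarial loss from a small buffer of source data. The main theorem of Shen, Ji, Ma and Gao shows that a frozen source-only discriminator shrinks the source-side bound on the estimation error. Their argument rests on McDiarmid's inequality, ghost-sample symmetrization and Talagrand's contraction lemma. We replace these three results by one short induction, and their two Lipschitz calculations by one ratio of derivatives. The proof is self-contained and gives the same constants. The printed theorem omits a normalization of the loss, and is false without it. We prove the bound for losses of any bounded range, and the printed inequality is the case of unit range.

## 1 Introduction

Adversarial domain adaptation trains a discriminator to tell source data from target data. In the continual setting, most source data are gone when the target data arrive, so the source half of the adversarial loss is poorly estimated. Shen, Ji, Ma and Gao [1] add a second discriminator, trained while the source is available and then frozen. Their main guarantee [1, Theorem 3] multiplies the source Rademacher complexity by a factor that decreases as the frozen discriminator's margin grows.

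Written out in full, their proof passes over the sample three times. A martingale argument concentrates the largest estimation error around its mean. A ghost sample bounds that mean by a Rademacher average of the two-head loss. A contraction argument then removes the frozen head, one sample point at a time. We show that one pass suffices.

**Contributions**

(i) We prove the bound by a single induction on the sample size. It uses no ghost sample and no Rademacher complexity of the two-head loss. Its only concentration tool is Hoeffding's lemma for one random variable, whose short proof is included.

(ii) We obtain both coefficients of [1] from one ratio of derivatives, without a change of variables. The target case is the source case with signs reversed.

(iii) We state two conditions that the original proof uses implicitly, and show by finite examples that neither can be dropped.

## 2 Preliminary

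**Double-Head Adversarial Loss** Let $\mathcal F$ be a class of hypotheses $f:\mathcal X\times\mathcal Y\to\mathbb R$, where $\mathcal Y$ is a finite set of at least two labels. Following [1, 2], put $h_f(x)=\arg\max_c f(x,c)$, with a fixed rule for ties, and
$$\rho_{f'}(x,h_f)=f'(x,h_f(x))-\max_{c\ne h_f(x)}f'(x,c).$$
Fix the frozen discriminator $f_0\in\mathcal F$. A pair $\theta=(f,f')$, consisting of a task model and a trainable discriminator, has two margins:
$$u_\theta(x)=\rho_{f'}(x,h_f),\qquad r_\theta(x)=\rho_{f_0}(x,h_f).$$
Write $\sigma(z)=e^z/(1+e^z)$ and $\phi=\log\sigma$. The two-head source and target losses are
$$\ell^s_\theta=\phi(u_\theta+r_\theta),\qquad \ell^t_\theta=\phi(-u_\theta-r_\theta).$$
Three denominators in the statement of [1, Theorem 3] read $\rho_{f'}+\rho_{f'}$. The substitutions in its proof show that $\rho_{f'}+\rho_{f_0}$ is meant, and we use that reading.

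**Rademacher Complexity** The one-head classes of [1] are
$$\mathcal G_s=\{\phi(u_\theta):\theta\in\mathcal F\times\mathcal F\},\qquad \mathcal G_t=\{\phi(-u_\theta):\theta\in\mathcal F\times\mathcal F\}.$$
For i.i.d. points $X_i\sim D$ and independent uniform signs $\xi_i$, let
$$\mathfrak R_{k,D}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1k\sum_{i=1}^k\xi_i g(X_i).$$
We use the usual conventions that make such expressions meaningful: each function is integrable, and suprema over hypotheses can be taken along a countable subfamily. As in [1], $S$ and $T$ denote both the source and target distributions and the sets that carry them.

## 3 Methodology

The error to be bounded is the largest coordinate of a sum of independent centered vectors, with one coordinate for each hypothesis. We strengthen the claim by adding an arbitrary fixed vector $a$ to that sum. The last sample point can then be absorbed into $a$, and the induction hypothesis handles the others.

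What remains is a question about one point. Its centered loss $\mathbb E\ell-\ell(X)$ is the midpoint of $2\mathbb E\ell$ and $-2\ell(X)$. Convexity therefore bounds its effect by an expression that depends only on the differences $|\ell_\theta(X)-\ell_\eta(X)|$, and is nondecreasing in each of them. The frozen margin controls exactly these differences. One line thus takes us from the centered two-head loss to the randomly signed one-head loss.

## 4 Theoretical Analysis

We first state the generalization bound. It is proved in Appendix A.

**Theorem 1.** *Let $\Theta\subseteq\mathcal F\times\mathcal F$ be a nonempty family of pairs with a common frozen margin $r_\theta=r$, for example $\Theta=\{f\}\times\mathcal F$. Suppose that $r\ge\epsilon_s$ on $S$ and $r\le\epsilon_t$ on $T$, where $\epsilon_s,\epsilon_t\in\mathbb R$.*

*Let $\lambda_s^-,\lambda_s^+$ be the infimum and supremum of $\sigma(u_\theta(x))$ over $\theta\in\Theta$, $x\in S$. Let $\lambda_t^-,\lambda_t^+$ be those of $\sigma(-u_\theta(x))$ over $\theta\in\Theta$, $x\in T$. Put*
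$$L_s=\max_{\lambda\in\{\lambda_s^-,\lambda_s^+\}}\frac1{(e^{\epsilon_s}-1)\lambda+1},\qquad L_t=\max_{\lambda\in\{\lambda_t^-,\lambda_t^+\}}\frac{e^{\epsilon_t}}{(1-\lambda)e^{\epsilon_t}+\lambda}.$$
*Let $B_s,B_t>0$ be such that, for each $\theta\in\Theta$, the values of $\ell^s_\theta$ on $S$ and of $\ell^t_\theta$ on $T$ lie in intervals of lengths $B_s$ and $B_t$ respectively.*

*Draw $x^s_1,\dots,x^s_m$ i.i.d. from $S$ and $x^t_1,\dots,x^t_n$ i.i.d. from $T$. For any $\delta\in(0,1)$, with probability at least $1-2\delta$, every $\theta\in\Theta$ satisfies*
$$\begin{aligned}\mathbb E_S\ell^s_\theta+\mathbb E_T\ell^t_\theta\le{}&\frac1m\sum_{i=1}^m\ell^s_\theta(x_i^s)+\frac1n\sum_{i=1}^n\ell^t_\theta(x_i^t)\\&+2L_s\,\mathfrak R_{m,S}(\mathcal G_s)+2L_t\,\mathfrak R_{n,T}(\mathcal G_t)\\&+B_s\sqrt{\frac{\log(1/\delta)}{2m}}+B_t\sqrt{\frac{\log(1/\delta)}{2n}}.\end{aligned}\tag{1}$$

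**Remark** With $B_s=B_t=1$, inequality (1) is that of [1, Theorem 3], with every constant unchanged. The original proof needs this normalization because it invokes [3, Theorem 3.3], which concerns functions with values in $[0,1]$ but is quoted in [1] for real-valued functions.

The existence of finite $B_s,B_t$ is automatic when the infima $\lambda_s^-,\lambda_t^-$ are attained, as they are in [1]. They are then positive, and since $\phi$ is negative and increasing one may take
$$B_s=\log\Big(1+e^{-\epsilon_s}\frac{1-\lambda_s^-}{\lambda_s^-}\Big),\qquad B_t=\log\Big(1+e^{\epsilon_t}\frac{1-\lambda_t^-}{\lambda_t^-}\Big).$$
For fixed $\lambda_s^->0$, both $L_s$ and $B_s$ are $O(e^{-\epsilon_s})$ as $\epsilon_s\to\infty$. The correction therefore supports the conclusion that [1] draws from the theorem.

**Remark** The statement in [1] leaves $f$ and $f'$ unquantified. If $\Theta$ is a single pair, our $\lambda$'s are literally the printed ones. If $\Theta=\{f\}\times\mathcal F$, the bound is uniform over the trainable discriminator. If the frozen margin does not depend on $f$, one may take all of $\mathcal F\times\mathcal F$.

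In the uniform cases the $\lambda$'s are taken over the whole family. The contraction step in [1] has the same two requirements: it needs one Lipschitz constant for the family, and its maps, which contain the frozen margin, must be the same for every member.

Next we show that the two conditions we have made explicit are needed.

**Proposition 1.** *There are finite examples, with $\delta=1/8$, showing the following.*

1. *If $B_s,B_t$ are replaced by $1$ regardless of the range of the losses, then (1) can fail with probability $1/2$, even for $\mathcal F=\{f_0\}$.*
2. *If the frozen margin may vary with $\theta$, then the uniform bound over $\Theta=\mathcal F\times\mathcal F$ can fail for every sample. This happens even when all other hypotheses hold with $B_s=B_t=1$.*

**Remark** In both examples the offending pair has $f'=f_0$. They therefore apply whichever way the misprinted denominators are read.

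## 5 Related Works

**Generalization Bounds for Domain Adaptation** The margin framework is due to Zhang, Liu, Long and Jordan [2]. The two-head bound, the coefficients $L_s,L_t$, and the idea of a Lipschitz comparison between the two losses are due to Shen et al. [1]. The standard route through concentration [4], symmetrization and contraction [5] is presented in [3]. Recent expositions [6, 7] also treat the steps separately.

**Inductive Comparison Arguments** Our ingredients have close precedents. The two-point identity in the proof of Lemma 2, and induction with an arbitrary offset, come from Meir and Zhang's proof of contraction [8], as extended by Maurer [9]. The quantity $M_k$ below is an i.i.d. form of the conditional Rademacher relaxations and random playouts of Rakhlin, Shamir and Sridharan [10]. They symmetrize one step at a time and obtain high-probability regret bounds. Applying Hoeffding's lemma [11] once per point is the mechanism of McDiarmid's inequality [4]. Symmetrization and contraction have also been applied, in succession, to moment generating functions [12]. Our contribution is to choose an induction hypothesis under which one step does all three jobs with no loss in the constants.

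## 6 Conclusion

The estimation bound for double-head discriminators follows from one derivative comparison and one induction. The argument also identifies the right hypotheses: the confidence terms scale with the range of the loss, and uniformity holds over families that share the frozen margin.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Let $r\ge\epsilon$ and $0\le\lambda^-\le\lambda^+\le1$, and put $L=\max_{\lambda\in\{\lambda^-,\lambda^+\}}1/(1+(e^\epsilon-1)\lambda)$. If $\sigma(y),\sigma(y')\in[\lambda^-,\lambda^+]$, then*
$$|\phi(y+r)-\phi(y'+r)|\le L\,|\phi(y)-\phi(y')|.$$

*Proof.* For $z$ between $y$ and $y'$,
$$0<\frac{\phi'(z+r)}{\phi'(z)}=\frac{1+e^z}{1+e^{z+r}}\le\frac{1+e^z}{1+e^{z+\epsilon}}=\frac1{1+(e^\epsilon-1)\sigma(z)}\le L.$$
The last step holds because the denominator is positive and affine in $\sigma(z)\in[\lambda^-,\lambda^+]$. Multiply by $\phi'(z)>0$ and integrate. ∎

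For a vector $a$, write $\max(a)$ for its largest coordinate. Let $X,X_1,X_2,\dots$ be i.i.d., and let $\xi,\xi_1,\xi_2,\dots$ be independent uniform signs, independent of these points.

**Lemma 2.** *Let $\Theta$ be finite. Let $\ell,v$ be integrable $\mathbb R^\Theta$-valued functions such that, for all $x,x'$ and all $\theta,\eta\in\Theta$,*
$$|\ell_\theta(x)-\ell_\theta(x')|\le B,\qquad|\ell_\theta(x)-\ell_\eta(x)|\le|v_\theta(x)-v_\eta(x)|.$$
*Put $d(x)=\mathbb E\ell(X)-\ell(x)$ and $M_k(a)=\mathbb E\max\big(a+2\sum_{i\le k}\xi_iv(X_i)\big)$. Then for all $k\ge0$, $a\in\mathbb R^\Theta$ and $\tau>0$,*
$$\mathbb E\exp\Big(\tau\max\Big(a+\sum_{i\le k}d(X_i)\Big)\Big)\le\exp\Big(\tau M_k(a)+\frac{k\tau^2B^2}8\Big).\tag{2}$$

*Proof.* For $w\in\mathbb R^\Theta$, let
$$W(w)=\tfrac12\max(a+2w)+\tfrac12\max(a-2w)=\max_{\theta,\eta}\Big[\frac{a_\theta+a_\eta}2+|w_\theta-w_\eta|\Big].$$
The absolute value may be inserted because $\theta$ and $\eta$ can be exchanged. The vector $a+d(X)$ is the midpoint of $\mathbb E[a+2\ell(X)]$ and $a-2\ell(X)$. Convexity of $\max$, followed by the hypothesis on $v$, gives
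$$\mathbb E\max(a+d(X))\le\mathbb EW(\ell(X))\le\mathbb EW(v(X))=\mathbb E\max(a+2\xi v(X)).\tag{3}$$

We prove (2) by induction on $k$, for all $a$ at once. For $k=0$ it is an equality. For $k\ge1$, set $Y=M_{k-1}(a+d(X_k))$. Condition on $X_k$ and apply the induction hypothesis with $a+d(X_k)$ in place of $a$. This bounds the left side of (2) by
$$e^{(k-1)\tau^2B^2/8}\;\mathbb Ee^{\tau Y}.\tag{4}$$

Applying (3) conditionally, with $a+2\sum_{i<k}\xi_iv(X_i)$ in place of $a$, shows that $\mathbb EY\le M_k(a)$. Also, changing $X_k$ moves each coordinate of $d(X_k)$ by at most $B$, so $Y$ lies in an interval of length $B$.

Hoeffding's argument finishes the step. The function $\psi(\tau)=\log\mathbb Ee^{\tau Y}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EY$. Its second derivative is the variance of $Y$ under the law reweighted by $e^{\tau Y}$. This variance is at most $B^2/4$, since $Y$ stays within $B/2$ of a constant. Hence $\psi(\tau)\le\tau M_k(a)+\tau^2B^2/8$. Substituting into (4) gives (2). ∎

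**Theorem 1 (restated).** *Under the hypotheses in Section 4, with probability at least $1-2\delta$, inequality (1) holds for all $\theta\in\Theta$.*

*Proof.* Keep the constants fixed. It is enough to treat finite subfamilies of $\Theta$, since the failure event for a countable family is an increasing union of failure events for finite ones.

Take $X\sim S$, $\ell_\theta=\ell_\theta^s$, $v_\theta=L_s\phi(u_\theta)$ and $B=B_s$. Lemma 1, with $y=u_\theta(x)$, $y'=u_\eta(x)$ and $r=r(x)$, shows that Lemma 2 applies. Since each $\phi(u_\theta)$ belongs to $\mathcal G_s$, we have $M_m(0)\le2mL_s\mathfrak R_{m,S}(\mathcal G_s)$.

For $\gamma>0$, use (2) with $k=m$, $a=0$ and $\tau=4\gamma/B_s^2$. Markov's inequality gives
$$\Pr\Big[\max_\theta\Big(\mathbb E_S\ell^s_\theta-\frac1m\sum_{i=1}^m\ell_\theta^s(x_i^s)\Big)>2L_s\mathfrak R_{m,S}(\mathcal G_s)+\gamma\Big]\le e^{-m\tau\gamma+m\tau^2B_s^2/8}=e^{-2m\gamma^2/B_s^2}.$$
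The right side equals $\delta$ when $\gamma=B_s\sqrt{\log(1/\delta)/(2m)}$.

The same argument applies on $T$, with $(-u_\theta,-r,-\epsilon_t)$ in place of $(u_\theta,r,\epsilon_s)$. The constant in Lemma 1 is then $L_t$, because
$$\frac1{1+(e^{-\epsilon_t}-1)\lambda}=\frac{e^{\epsilon_t}}{(1-\lambda)e^{\epsilon_t}+\lambda}.$$
Both bounds hold together with probability at least $1-2\delta$, and their sum is (1). ∎

## Appendix B: Proof of Proposition 1

This appendix is not used in the proof of Theorem 1.

*Proof.* Take $\mathcal Y=\{1,2\}$ and hypotheses with $f(x,2)=0$. Call $s_f(x)=f(x,1)$ the score of $f$. For nonzero scores,
$$\rho_{f'}(x,h_f)=s_{f'}(x)\operatorname{sign}s_f(x).$$
In both examples, $S$ is the point mass at $0$ and all hypotheses agree there. The source estimation error and $\mathfrak R_{m,S}(\mathcal G_s)$ are therefore zero.

*Part 1.* Let $T$ be uniform on $\{1,2\}$. Let $\mathcal F=\{f_0\}$, with scores $1,1,5$ at the points $0,1,2$. Take $\epsilon_s=1$, $\epsilon_t=5$ and $m=n=1$. The class $\mathcal G_t$ is a singleton, so its complexity is zero.

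With probability $1/2$ the target sample is the point $2$. The population loss then exceeds the empirical loss by
$$\tfrac12\big[\log(1+e^{10})-\log(1+e^2)\big]>3.9.$$
Inequality (1) with $B_s=B_t=1$ allows only $\sqrt{2\log8}<2.1$.

*Part 2.* Let $m=n=400$, and let $T$ be uniform on $\{1,\dots,40000\}$. Let $\mathcal F$ consist of all hypotheses with score $1/2$ at $0$ and scores $\pm1/2$ elsewhere. Let $f_0$ have constant score $1/2$. The margin conditions hold for every pair with $\epsilon_s=\epsilon_t=1/2$.

Since $\phi(z)-\phi(-z)=z$, all two-head losses lie in the interval $[\phi(-1),\phi(1)]$ of length $1$. Likewise, all functions in $\mathcal G_t$ take values in one interval of length $1/2$. Subtracting its midpoint shows that $\mathfrak R_{n,T}(\mathcal G_t)\le1/4$. Moreover $L_t\le e^{1/2}$. The error allowed by (1) is therefore at most
$$\frac{e^{1/2}}2+2\sqrt{\frac{\log8}{800}}<0.94.$$

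Given any sample, take $f'=f_0$, and let $f$ have positive score exactly at $0$ and at the sampled target points. The target loss equals $\phi(-1)$ on the sample and $\phi(1)=\phi(-1)+1$ at all other target points. Those other points have mass at least $0.99$. The population loss thus exceeds the empirical loss by at least $0.99$, and (1) fails. ∎
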